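\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\enve}{\mathcal{E}}

\title{\LARGE \bf A Short Proof of the Fundamental Limits for\\ Competitive Perimeter Defense in Full Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a unit-speed vehicle that guards the vertices at depth $\rho$ of a full tree, of depth $d$ and branching factor $\delta$, against intruders that climb from the leaves at speed $v<1$. Frost and Bopardikar gave conditions under which every deterministic online algorithm has a competitive ratio that is infinite, at least $2$, or at least $\frac32$. We derive all three limits from a single decoy intruder and one travel-time inequality. The argument also strengthens the third limit: for $\delta\ge3$ and $v\ge\frac{d-\rho}{d+3\rho}$, the ratio is at least $2$, and the original side condition is not needed. We then comment on the accompanying algorithms and compare the old and new parameter regimes numerically.
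\end{abstract}

\section{Introduction}

This paper revisits the problem of defending a perimeter in a tree with one vehicle. Intruders appear at the leaves without warning and head for the perimeter, and the vehicle tries to meet as many of them as it can. Following competitive analysis~\cite{ST}, an online algorithm is judged against an offline one that knows every arrival in advance.

Competitive perimeter defense was studied on a line by Bajaj, Torng and Bopardikar~\cite{line}, in cones by Bajaj et al.~\cite{cone}, and in full trees by Frost and Bopardikar~\cite{FB}. The last work proves three fundamental limits, which together we take as its main theorem. The first two adapt inputs from~\cite{line}: a stream of intruders followed by a burst, and a pair of intruders on opposite sides of the root. The third is specific to trees. Its proof schedules three intruders, examines the orders in which they could be captured, and needs a side condition to exclude some of these orders. We know of no other proof of it.

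A related line of work concerns stationary requests with deadlines, as in the whack-a-mole problem~\cite{mole} and online routing with time windows~\cite{AV}. Releasing requests far from the online server is a standard device for such problems; see~\cite[Thm.~4.1]{AV}. Our setting differs in that a defender can save time by meeting an intruder partway.

The contribution of this paper is a short, self-contained proof of the three limits (Section~\ref{sec:limits}). The new part is the proof of the third. A decoy draws the defender into one branch, and two other branches then receive identical sequences of intruders. By symmetry, one inequality replaces the enumeration of capture orders. The side condition disappears, the threshold speed and higher speeds are treated together, and the bound rises from $\frac32$ to $2$ for all $\delta\ge3$ and $v\ge\frac{d-\rho}{d+3\rho}$.

For the first two limits we shorten known arguments. Releasing a burst at the moment of the defender's first capture is an idea from~\cite[Thm.~III.3]{cone}; we replace the stream that precedes it by one intruder. The input for the second limit is that of~\cite{line,FB}, and we verify it without cases.

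The algorithms of~\cite{FB} play no role in these proofs and are discussed briefly in Section~\ref{sec:alg}. Section~\ref{sec:num} compares the parameter regimes.

\section{Problem Formulation}

We use the model of~\cite{FB}. Let $\delta\ge2$ and $1\le\rho<d$ be integers. The environment $\enve(d,\delta,\rho)$ is a tree with root $r$ whose leaves all have depth $d$ and whose other vertices each have $\delta$ children. Edges are continuous segments of unit length. The \emph{perimeter vertices} are those at depth $\rho$. The \emph{branch} $B(u)$ is the subtree formed by a vertex $u$ and everything below it.

\paragraph{Intruders}
An input $\mathcal I$ releases finitely many intruders, each at some leaf and some time. Several may share both. Each moves toward the root at the same speed $v\in(0,1)$.

\paragraph{Defending Vehicle}
The defender starts at $r$ at time $0$ and moves at speed at most $1$.

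\paragraph{Capture and Loss}
An intruder is captured, and removed, if the defender meets it no later than its arrival at a perimeter vertex. Otherwise it is lost on that arrival.

\begin{definition}[Online and Offline Algorithms]
An \emph{online algorithm} is a deterministic rule under which the defender's position at each time $t$ depends only on the parameters and on the releases before $t$. An \emph{offline algorithm} may use the whole input.
\end{definition}

This includes the feedback rules of~\cite{FB}: since motion is continuous, a release at time $t$ cannot alter the position at time $t$.

\begin{definition}[Competitive Ratio]
Let $\mathcal A(\mathcal I)$ and $\mathcal O(\mathcal I)$ count the captures of an online algorithm $\mathcal A$ and of an optimal offline algorithm. The \emph{competitive ratio} of $\mathcal A$ is the supremum of $\mathcal O(\mathcal I)/\mathcal A(\mathcal I)$ over inputs with $\mathcal O(\mathcal I)>0$. As in~\cite{FB}, a zero denominator gives $\infty$. We call $\mathcal A$ \emph{$c$-competitive} if its ratio is at most $c$, and write $c(\enve)$ for the infimum of the ratios of all online algorithms.
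\end{definition}

\emph{\bf Problem Statement:} Bound $c(\enve)$ from below in terms of $d$, $\delta$, $\rho$ and $v$.

\section{Fundamental Limits}
\label{sec:limits}

Throughout, let
\[
\tau=\frac{d-\rho}{v},\qquad D=d+\rho .
\]
An intruder released at time $x$ is \emph{due} at the perimeter at time $x+\tau$. Choose perimeter vertices $p_0,\dots,p_{\delta-1}$, one in the branch of each child of $r$, and a leaf $\ell_i$ in each $B(p_i)$. Intruders from $\ell_i$ can be captured only in $B(p_i)$. For $j\ne i$, the branch $B(p_j)$ is at distance $2\rho$ from $B(p_i)$ and at distance $D$ from $\ell_i$.

\begin{lemma}[Travel Time]
\label{lem:travel}
Suppose an intruder released at $\ell_i$ at time $x$ is captured at time $t$. Any later visit of the defender to $B(p_j)$, $j\ne i$, occurs no earlier than
\[
D+vx+(1-v)t .
\]
\end{lemma}

\begin{proof}
The capture takes place at distance $v(t-x)$ from $\ell_i$, so at time $t$ the defender still has at least $D-v(t-x)$ to travel.
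\end{proof}

\begin{lemma}[Decoy]
\label{lem:decoy}
Let an online algorithm have finite competitive ratio, and release one intruder, the \emph{decoy}, at $\ell_0$ at time $d$. There is a time $t_0\ge d$ at which the online defender is in $B(p_0)$, whatever else is released from time $t_0$ on. An offline defender can be at $\ell_1$ at time $t_0$.
\end{lemma}

\begin{proof}
An offline defender can reach any leaf by time $d$ and wait there. This gives the last claim, and shows that the decoy can be captured. Having finite ratio, the online algorithm must therefore capture the decoy when it is the entire input. Let $t_0$ be the time at which it does so.
\end{proof}

The first two limits are stated as in~\cite{FB}.

\begin{theorem}
\label{thm:inf}
If $v>\frac{d-\rho}{2\rho}$, then no online algorithm for $\enve(d,\delta,\rho)$ is $c$-competitive for any finite $c$.
\end{theorem}

\begin{proof}
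Suppose one is. Apply Lemma~\ref{lem:decoy} and release $n>c$ intruders at $\ell_1$ at time $t_0$. An offline defender captures all $n$. The online defender needs time at least $2\rho>\tau$ to reach $B(p_1)$, so it captures only the decoy, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:two}
If $v\ge\frac{d-\rho}{d+\rho}$, then $c(\enve)\ge2$.
\end{theorem}

\begin{proof}
Here $\tau\le D$. Each $B(p_i)$ has at least two leaves, so we may choose $\ell_0$ and $\ell_1$ such that the online defender, with nothing yet released, is at neither of them at time $d$. Reset the clock to $0$ at that moment. Release one intruder at $\ell_0$ at time $0$ and one at $\ell_1$ at time $D-\tau$. Both are due by time $D$.

An offline defender captures the first at $\ell_0$ at time $0$ and the second at $p_1$ at time $D$. Any online capture occurs at a time $t>0$, so by Lemma~\ref{lem:travel} the defender can then reach the other branch only after time $D$. It thus captures at most one intruder.
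\end{proof}

The third limit of~\cite{FB} states that $c(\enve)\ge\frac32$ when $\delta\ge3$, $\frac{d-\rho}{d+3\rho}\le v<\frac{d-\rho}{d+\rho}$, and
\begin{equation}
\label{eq:side}
d+\rho+2(d-\rho)\frac{1-v}{1+v}-\frac{2\epsilon v}{1+v}>\tau,
\end{equation}
where $\epsilon=d+3\rho-\tau$. The next theorem contains it.

\begin{theorem}
\label{thm:three}
If $\delta\ge3$ and $v\ge\frac{d-\rho}{d+3\rho}$, then $c(\enve)\ge2$.
\end{theorem}

\begin{proof}
The hypothesis says that $\tau\le d+3\rho$. Adding $v\tau=d-\rho$ gives
\begin{equation}
\label{eq:key}
(1+v)\tau\le 2D .
\end{equation}
Let $w=\tau-D\le2\rho$. By Theorem~\ref{thm:two} we may assume $w>0$. Take an online algorithm with finite ratio, apply Lemma~\ref{lem:decoy}, and reset the clock so that $t_0=0$. For $k=1,\dots,n$, release an intruder with \emph{label} $k$ at each of $\ell_1$ and $\ell_2$ at time
\[
x_k=wv^k .
\]

An offline defender stays at $\ell_1$ until time $w$, reaches $p_2$ at time $w+D=\tau$, and waits there. It captures all $2n$ of these intruders.

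At time $0$ the online defender is at distance at least $D$ from both leaves. Capturing label $k$ on either side at time $t$ therefore requires $t+v(t-x_k)\ge D$, that is, $t\ge\frac{D+vx_k}{1+v}$. By Lemma~\ref{lem:travel} and~\eqref{eq:key}, the defender then reaches the other side no earlier than
\begin{equation}
\label{eq:cross}
\frac{2(D+vx_k)}{1+v}>\tau+vx_k=\tau+wv^{k+1}.
\end{equation}
By then every label greater than $k$ is gone. A return to the first side would end after time $\tau+2\rho\ge\tau+w$, when all labels are gone.

Now let $k$ be the smallest label captured on the side where the defender first captures a labeled intruder, if it captures any. That side yields at most $n-k+1$ captures, and the other side at most $k$. Counting the decoy, the ratio is at least $\frac{2n}{n+2}$, which tends to $2$ as $n\to\infty$.
\end{proof}

\begin{remark}
The proof explains the threshold. Starting from $p_0$, it takes time $\frac{2D}{1+v}$ to meet a newly released intruder from $\ell_1$ and continue to $p_2$. This equals $\tau$ exactly when $v=\frac{d-\rho}{d+3\rho}$. If~\eqref{eq:key} is strict, one can simply take every $x_k=0$. The geometric spacing serves only to include the threshold itself.
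\end{remark}

\section{Algorithms}
\label{sec:alg}

The proof of the limits is now complete. For the reader's convenience, we also record the status of the three algorithmic guarantees in~\cite{FB}. Those for the Sweeping and Stay at Perimeter algorithms fail for some parameters as the algorithms are printed, and the Appendix gives a counterexample to each. The third holds, and we give a condensed form of the argument of~\cite{FB}.

Fix an integer $1\le s\le\rho$ and let $W=2\big(s+\frac{\delta^{d-s+1}}{\delta-1}-1\big)$. Call an uncaptured intruder \emph{young} if it was released at most $\tau/2$ ago. The Compare and Subtree Sweep algorithm waits at $r$ for time $W$ after the first release and then runs in epochs. In each epoch it selects, among the $\delta^s$ branches rooted at depth $s$, one with the most young intruders. It tours that branch depth first and returns to $r$, which takes time at most $W$.

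\begin{theorem}[\cite{FB}]
If $2vW\le d-\rho$, then Compare and Subtree Sweep is $\delta^s$-competitive.
\end{theorem}

\begin{proof}
We have $W\le\tau/2$, so an intruder that is young at the start of an epoch is not due before the epoch ends. If it is in the selected branch, then the defender visits its leaf and cannot get back to $r$ without meeting it. Hence an epoch that starts with $Y_k$ young intruders captures at least $Y_k/\delta^s$ of them.

An epoch starts within time $\tau/2$ after each release, so each intruder is either young at that start or already captured. If $e$ intruders are of the latter kind, then at most $e+\sum_kY_k$ are released and at least $e+\sum_kY_k/\delta^s$ are captured.
\end{proof}

\section{Numerical Comparisons}
\label{sec:num}

To compare Theorem~\ref{thm:three} with the third limit of~\cite{FB}, we first simplify~\eqref{eq:side}. In the regime of that limit, $w=\tau-D$ is positive. Since $\epsilon=2\rho-w$ and $(d-\rho)(1-v)=v(2\rho+w)$, condition~\eqref{eq:side} reads $\frac{4vw}{1+v}>w$. It is therefore equivalent to $v>\frac13$. This explains the numerical observation in~\cite{FB} that the regime is empty unless $\rho<d/2$.

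Theorem~\ref{thm:three} has no such restriction. Table~\ref{tab} shows the regimes for $d=20$ and $\delta=3$.

\begin{table}[h]
\centering
\caption{Speeds covered by each limit for $d=20$, $\delta=3$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
$\rho$ & $c\ge2$ in \cite{FB} & $c\ge\frac32$ in \cite{FB} & $c\ge2$, Thm.~\ref{thm:three}\\ \hline
$5$ & $v\ge\frac35$ & $\frac37\le v<\frac35$ & $v\ge\frac37$\\
$8$ & $v\ge\frac37$ & $\frac13<v<\frac37$ & $v\ge\frac3{11}$\\
$10$ & $v\ge\frac13$ & none & $v\ge\frac15$\\
$15$ & $v\ge\frac17$ & none & $v\ge\frac1{13}$
\end{tabular}
\end{table}

\section{Conclusions and Future Directions}

This paper derived the three fundamental limits of~\cite{FB} for deterministic perimeter defense in full trees from a decoy and a travel-time inequality. For $\delta\ge3$, the two finite limits merge into the single bound $c(\enve)\ge2$ for $v\ge\frac{d-\rho}{d+3\rho}$.

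Our inputs use at most three perimeter vertices. It is natural to ask how far the bound can be raised by using more of them. Randomized defenders, whose capture of the decoy cannot be timed in advance, are another direction.

\appendix

\subsection{A Counterexample for the Sweeping Algorithm}

This algorithm repeats the left-first depth-first tour of the tree. Theorem~IV.1 of~\cite{FB} asserts that it is $1$-competitive if $v\le\frac{d-\rho}{L-(d-\rho)}$, where $L$ is the length of the tour. However, an intruder can pass a vertex while the defender is in a side branch.

Take $d=6$, $\delta=2$ and $\rho=1$, so that $L=252$, and let $v=\frac5{247}$. Let $u$ be the leftmost vertex of depth $2$ and $\ell$ the rightmost leaf of $B(u)$. The defender visits $\ell$ at time $58$, climbs to $u$ at time $62$, and is outside $B(u)$ during $(62,254)$. It is in $B(u)$ throughout $[254,314]$, and strictly below $u$ on the left during $(254,284)$.

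Release one intruder at $\ell$ at time $59$. It climbs the right side of $B(u)$, passes $u$ at time $256.6$, and reaches the perimeter at time $306$. The two never meet, so the ratio is infinite.

\subsection{A Counterexample for Stay at Perimeter}

Theorem~IV.2 of~\cite{FB} asserts a finite ratio for this algorithm if $v\le\frac{d-\rho}{6\rho}$. Take $\delta=3$, $\rho=1$ and any such $v$. From time $6$ on, the algorithm then makes its decisions at even times $t$, as follows.

Let $S_i^1,S_i^2,S_i^3$ count the intruders due at $p_i$ in $[t,t+2]$, $[t+2,t+4]$ and $[t+4,t+6]$. The defender's current vertex $p_j$ scores $S_j^1+S_j^2+S_j^3$, and every other $p_i$ scores $S_i^2+S_i^3$. If the top scorer is $p_i\ne p_j$ and $S_i^2\ge S_j^1$, the defender moves to $p_i$ and next decides at time $t+4$. Otherwise it stays and next decides at time $t+2$.

Shift the clock by a large even number, so that all releases below are admissible. Let one intruder be due at $p_0$ at every odd time from $-9$ to $2n+5$. For $k=1,\dots,n$, let a burst of $k+3$ intruders be due at time $2k+3$, at $p_1$ for odd $k$ and at $p_2$ for even $k$.

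No burst is counted before time $0$, so the defender settles at $p_0$ and makes a decision there at time $0$. At time $2(k-1)$, for $k=1,\dots,n$, the vertex of burst $k$ is the unique top scorer. Its second count is $0$ while $S_0^1=1$, so the defender stays. It remains at $p_0$ until time $2n$, loses the first $n-1$ bursts, and captures $O(n)$ intruders. An offline defender waiting at $p_1$ captures at least $n^2/4$, so the ratio is unbounded.

\end{document}
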